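# The price of smoothing the perspective function: size, curvature and tightness of convex formulations of disjunctive sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a disjunction of convex sets is written with the perspective function, which is singular where a term is switched off. The ε-approximation of Furman, Sawaya and Grossmann removes the singularity, at the price of an error of order ε and second derivatives of order 1/ε. We determine how far this trade-off can be improved by any smooth convex formulation that satisfies Slater's condition, with arbitrary functions and any number of auxiliary variables.

Consider an on/off disjunction whose active term is one strongly convex constraint in $\mathbb R^n$, $n\ge2$, with condition number at most a fixed $L\ge3$. We show that the best worst-case error with $s$ constraints and normalized curvature $\kappa$ is of order $\kappa^{-1}s^{-8/(n-1)}$, up to a factor $(\log s)^{4/(n-1)}$. This holds once $s/n$ and $\kappa$ exceed constants, and no constant depends on $n$. Thus the ε-approximation, with suitable linear bounds, is worst-case optimal up to a constant among all such formulations with at most $2^n$ constraints, while in the plane its error can be reduced by a factor of order $s^8$. For an arbitrary convex body, we show that the attainable product of curvature and error is governed by the square of the accuracy of linear extended formulations, up to explicit losses.

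**Keywords:** disjunctive convex sets; perspective function; smoothing; extended formulations; MINLP

## 1. Introduction

Models in process synthesis, layout and network design often require a point to lie in one of several compact convex sets $C_j$, $j\in J$. The strongest convex relaxation of this requirement is [1,8]

$$x=\sum_{j\in J}v_j,\qquad \sum_{j\in J}\lambda_j=1,\qquad \lambda_j\ge0,\quad v_j\in\lambda_jC_j\quad(j\in J).\tag{1}$$

For $C=\{y: g(y)\le0\}$, the condition $v\in\lambda C$ reads $\lambda g(v/\lambda)\le0$, which a nonlinear programming solver cannot evaluate at $\lambda=0$. Furman, Sawaya and Grossmann [11] replace it by

$$\big((1-\varepsilon)\lambda+\varepsilon\big)\,g\!\left(\frac{v}{(1-\varepsilon)\lambda+\varepsilon}\right)-\varepsilon g(0)(1-\lambda)\le0.\tag{2}$$

Together with bounds on $v$, this constraint is convex, smooth and exact for $\lambda\in\{0,1\}$. Their experiments show two ways to fail. A very small ε causes numerical breakdowns, which they attribute to an ill-conditioned Hessian, and a large ε weakens the relaxation. In this paper, we ask whether this conflict is a defect of (2) or a property of the convex hull itself, and what it costs to escape it.

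To make the question precise, let $C\subset\mathbb R^n$ be compact and convex with $0$ in its interior. Let $\gamma(v)=\min\{t\ge0: v\in tC\}$ be its gauge, and let $\alpha$ be the least number with $-C\subseteq\alpha C$. We study

$$H(C)=\{(\lambda,v): 0\le\lambda\le1,\ v\in\lambda C\}.$$

This set is the building block of (1). It is also the convex hull of the on/off disjunction $[\lambda=0,\ v=0]\vee[\lambda=1,\ v\in C]$.

**Definition.** A *smooth formulation* of $H(C)$ consists of a polyhedron $X$ in variables $z=(\lambda,v,w)$, where $w$ has any dimension, and functions $h_1,\dots,h_k$ that are convex on $X$ and differentiable on a neighborhood of $X$. With $Q=\{z\in X: h_i(z)\le0\ \forall i\}$, we require:

- $0\le\lambda\le1$ on $Q$, and the projection of $Q$ onto $(\lambda,v)$ contains $H(C)$;
- some $\bar z\in X$ satisfies $h_i(\bar z)\le-1$ for all $i$.

Its *size* is $k$ plus the number of inequalities describing $X$; equations are free. Its *error* is the supremum of $\gamma(v)-\lambda$ over $Q$. Its *curvature* is the least $\kappa\ge0$ such that

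$$h_i\big(z+t(z'-z)\big)\le h_i(z)+t\nabla h_i(z)^T(z'-z)+\tfrac12\kappa t^2\tag{3}$$

for all $i$, all $z,z'\in X$ and all $t\in[0,1]$. It is *equivalent* if the projection of $Q$ agrees with $H(C)$ at $\lambda=0$ and at $\lambda=1$.

The second requirement is Slater's condition together with a choice of scale. Without it, Hessians could be made small by multiplying the constraints by a small number. The quantity in (3) is the usual affine-invariant curvature constant [14]. It is at most the largest Hessian norm on $X$ times the squared diameter of $X$.

For $L\ge1$, let $\mathcal G(n,L)$ be the class of $C^2$ functions on $\mathbb R^n$ with

$$g(0)=-1,\qquad\nabla g(0)=0,\qquad 2I\preceq\nabla^2g\preceq2LI.$$

The set $C_g=\{g\le0\}$ lies between the Euclidean balls of radii $L^{-1/2}$ and $1$ about $0$. Our main result is the following.

**Theorem 1.** There are absolute constants $c_0,c_1>0$, and constants $A_L$ depending only on $L$, such that the following hold for all $n\ge2$.

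(a) For every integer $s\ge n$ there is $g\in\mathcal G(n,3)$ such that, for every $\kappa\ge1$, every smooth formulation of $H(C_g)$ with size at most $s$ and curvature at most $\kappa$ has error at least
$$c_0\,\kappa^{-1}(s^2\log s)^{-4/(n-1)}.$$

(b) For every $g\in\mathcal G(n,L)$, $s\ge c_1n$ and $\kappa\ge144L$, the set $H(C_g)$ has an equivalent smooth formulation with size at most $s$, curvature at most $\kappa$ and error at most
$$A_L\,\kappa^{-1}s^{-8/(n-1)}.$$

For $s=2^n$, the bound in (a) is at least an absolute constant divided by $\kappa$. Constraint (2) attains this order with size $O(n)$ (Proposition 2). In the worst case, therefore, no choice of functions or auxiliary variables improves on (2) by more than a constant factor without using exponentially many constraints. In low dimension, part (b) shows that large improvements are possible.

Our second result concerns individual sets and needs no smoothness of $C$. A *linear formulation* of $C$ of size $m$ and accuracy $\eta$ is a polytope $P$ with $C\subseteq P\subseteq(1+\eta)C$ that is an affine image of a polyhedron with at most $m$ inequalities.

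**Theorem 2.** Let $C$ be compact and convex with $0$ in its interior.

(a) Let $\kappa\ge1$ and $0<\delta\le1$. If $H(C)$ has a smooth formulation with size $s$, curvature at most $\kappa$ and error at most $\delta$, then $C$ has a linear formulation of size $s$ and accuracy $2\sqrt{(1+\alpha)\kappa\delta}$.

(b) Suppose that $C$ has a linear formulation of size $m$ and accuracy $\eta\in(0,1]$. For every integer $K\ge1$ and every $\kappa>0$, the set $H(C)$ has a smooth formulation with one nonlinear constraint, size at most $3(m+1)K+3$, curvature at most $\kappa$ and error at most
$$2(m+1)^2K\left(\frac{2+\alpha}{\eta}\right)^{2/K}\frac{\eta^2}{\kappa}.$$

With $K=\lceil\log_2((2+\alpha)/\eta)\rceil$, the error in (b) is at most $8(m+1)^2K\eta^2/\kappa$. Both directions therefore pair the product $\kappa\delta$ with $\eta^2$.

Section 2 reviews earlier work, and Section 3 proves the two theorems. Section 4 gives a closed-form improvement of (2) and treats some specific constraints. Section 5 lists what remains open.

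## 2. Literature Review

One line of work smooths the perspective function directly. The approximations of Lee and Grossmann [16] and Sawaya and Grossmann [21] led to (2), which is exact at binary values for every $\varepsilon\in(0,1)$. A second line avoids smoothing, either through conic constraints when the terms admit them [4,12,13] or through cutting planes [10]. These works give constructions, but no lower bounds over all smooth formulations. It is classical that Slater's condition makes the tangent cones of a differentiable convex program polyhedral, which obstructs error zero. A related obstruction for smooth parametrizations is in [17]. Theorem 2(a) is a quantitative form of the classical fact.

Smoothing with error $\delta$ and gradient Lipschitz constant $O(1/\delta)$ is standard in first-order optimization [2,18]. The closest result to ours is due to Samakhoana and Grimmer [20], who characterize all optimal smoothings of a sublinear function or a convex cone. They consider one smooth function or one smooth set in the original space. A formulation may intersect many smooth constraints and then project, which creates corners at no cost in curvature. Their bounds therefore do not apply to formulations, and Theorem 1(b) shows that the trade-off does change.

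We use several ideas from the theory of linear extended formulations. Lemma 1 is the factorization theorem of Yannakakis [22], in the approximate form of [5]. The proof of Proposition 1 combines the rounding argument of Rothvoß [19] (see also [6]) with the standard bump construction for the entropy of convex bodies [7]. The sharing of one inequality among distant caps in Proposition 3 follows Kwan, Sauermann and Zhao [15], who used it for random polytopes. The new elements are the passage between smooth and linear formulations in both directions, and the confinement of all nonlinearity to terms of small range, which is what squares the accuracy.

We also use the following theorem of Ben-Tal and Nemirovski [3]. For $0<\eta\le1$, there is a cone that contains $\{(\tau,b):|b|\le\tau\}\subset\mathbb R^{1+n}$, is contained in $\{(\tau,b):|b|\le(1+\eta)\tau\}$, and is the projection of a system of $O(n\log(2/\eta))$ homogeneous linear inequalities. We write $\mathcal L$ for this cone with $\eta=1$. Throughout, $|\cdot|$ is the Euclidean norm and the constants in $O(\cdot)$ are absolute.

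Table 1 compares the resulting guarantees.

**Table 1: Worst-case product of curvature and error on $\mathcal G(n,3)$**

| Formulation | Size | Curvature × error | Closed form in $g$ |
|---|---|---|---|
| ε-approximation [11], Proposition 2 | $O(n)$ | $O(1)$ | yes |
| Proposition 4 | $s$ | $O(s^{-4/(n-1)})$ | yes |
| Theorem 1(b) | $s$ | $O(s^{-8/(n-1)})$ | no |
| Any smooth formulation, Theorem 1(a) | $s$ | $\Omega((s^2\log s)^{-4/(n-1)})$ | not required |

## 3. Smooth Formulations of the Convex Hull of Disjunctive Convex Sets

We begin with the lower bounds. The first step is to linearize an arbitrary formulation at the point where the term is switched off.

**Proof of Theorem 2(a):** Choose $z_0\in Q$ with $(\lambda,v)=(0,0)$, and define

$$X'=\{z\in X: h_i(z_0)+\nabla h_i(z_0)^T(z-z_0)\le0\ \ \forall i\}.$$

Let $P$ be the set of $y$ such that some $z\in X'$ has $(\lambda,v)=(1,y)$. The polyhedron $X'$ has $s$ inequalities. By convexity $Q\subseteq X'$, so $C\subseteq P$.

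Let $y\in P$, with corresponding point $z\in X'$. For $0<t\le1$, put $z_t=z_0+t(z-z_0)$ and $e=\kappa t^2/2$. From (3),

$$h_i(z_t)\le(1-t)h_i(z_0)+t\big[h_i(z_0)+\nabla h_i(z_0)^T(z-z_0)\big]+e\le e.$$

Hence $(z_t+e\bar z)/(1+e)\in Q$. Let $(\bar\lambda,\bar v)$ be the projection of $\bar z$. The bound on the error gives

$$\gamma(ty+e\bar v)\le t+e\bar\lambda+(1+e)\delta,\qquad\gamma(-\bar v)\le\alpha(1+\delta).$$

By subadditivity of $\gamma$,

$$t\gamma(y)\le t+\delta+e(1+\alpha)(1+\delta)\le t+\delta+(1+\alpha)\kappa t^2.$$

Taking $t=\sqrt{\delta/((1+\alpha)\kappa)}\le1$ gives $\gamma(y)\le1+2\sqrt{(1+\alpha)\kappa\delta}$. ■

Next, we recall how a linear formulation factors the slacks of $C$. Let $C^\circ$ be the polar of $C$, so that $\gamma(v)=\max_{u\in C^\circ}u^Tv$.

**Lemma 1.** If $C$ has a linear formulation of size $m$ and accuracy $\eta\le1$, then there are maps $\mu:C^\circ\to[0,2+\alpha]^{m+1}$ and $\sigma:C\to[0,1]^{m+1}$ with

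$$1+\eta-u^Ty=\mu(u)^T\sigma(y)\qquad(u\in C^\circ,\ y\in C).\tag{4}$$

**Proof:** The inequality $u^Ty\le1+\eta$ is valid for $P$. By Farkas' lemma, its slack is a nonnegative combination of the constant $1$ and the $m$ slacks of the lifted polyhedron. Evaluating these at a lift of each $y$ gives (4) with nonnegative factors.

The left side of (4) is at most $2+\alpha$. If $\mu_i$ or $\sigma_i$ vanishes identically, set both to zero. Otherwise $\sigma_i$ is bounded, and we rescale the pair so that $\sup\sigma_i=1$. Then $\mu_i\le2+\alpha$. ■

We call a set *$r$-separated* if its points are at mutual distance greater than $r$. Two standard facts about the unit sphere in $\mathbb R^n$ will be used.

- **(S1)** The points within distance $r$ of a given point have normalized measure at most $r^{n-1}$. Hence a maximal $r$-separated set has at least $r^{-(n-1)}$ points.
- **(S2)** For $r\le R$, an $r$-separated set within distance $R$ of a given point has at most $(5R/r)^{n-1}$ points.

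The first follows from monotonicity of surface area for convex bodies, and the second from comparing the measures of caps.

**Proposition 1.** Let $n\ge2$ and $s\ge n$, and put $d=n+s+2$ and $E=32d^2\log_2d$. There is $g\in\mathcal G(n,3)$ such that $C_g$ has no linear formulation of size $s$ and accuracy $\eta=E^{-2/(n-1)}/180$.

**Proof:** Put $\rho=E^{-1/(n-1)}/3$, so that $\eta=\rho^2/20$. By (S1), the sphere of radius $1/\sqrt2$ contains a $2\rho$-separated set $p_1,\dots,p_M$ with $M\ge(3\rho)^{-(n-1)}=E$. The function $\varphi(y)=\max\{0,1-|y|^2\}^3$ is $C^2$, and its Hessian has norm at most $6$. For $T\subseteq\{1,\dots,M\}$, define

$$g_T(y)=2|y|^2-1+\frac{\rho^2}{3}\sum_{j\in T}\varphi\!\left(\frac{y-p_j}{\rho}\right).$$

The bumps have disjoint supports, which avoid $0$. Hence $g_T\in\mathcal G(n,3)$. Write $C_T$ and $\gamma_T$ for the corresponding set and gauge.

If $j\notin T$, then $p_j\in C_T$. If $j\in T$, then $g_T(p_j)=\rho^2/3$. On the ball of radius $1/\sqrt2$ we have $|\nabla g_T|\le6/\sqrt2$. Comparing $p_j$ with the boundary point $p_j/\gamma_T(p_j)$ therefore gives $\rho^2/3\le3(\gamma_T(p_j)-1)$, and so

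$$\gamma_T(p_j)>1+2\eta\qquad(j\in T).\tag{5}$$

Assume that every $C_T$ has a linear formulation of size $s$ and accuracy $\eta$. We show that each $T$ can then be encoded by a small matrix.

Fix $T$ and apply Lemma 1, noting that $\alpha\le\sqrt3$. For $j\in T$, choose $u_j\in C_T^\circ$ with $u_j^Tp_j=\gamma_T(p_j)$, and put

$$f_j=(1+\eta,\ u_j,\ \mu(u_j))\in[-4,4]^d.$$

Among these vectors, choose a basis of their span with maximum volume. By Cramer's rule, every $f_j$ is a combination of the basis with coefficients in $[-1,1]$. Round the entries of the basis vectors toward zero to multiples of $\beta=\eta/(2d^2)$. Use them, with zero rows if needed, as the rows of a $d\times d$ matrix $G$.

For $\sigma\in[0,1]^{s+1}$, let $x_j(\sigma)=(1,-p_j,-\sigma)$, whose $\ell_1$ norm is at most $d$. We claim that

$$j\notin T\iff\|Gx_j(\sigma)\|_\infty\le d\beta\ \text{ for some }\sigma\in[0,1]^{s+1}.$$

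If $j\notin T$, take $\sigma=\sigma(p_j)$. By (4), the unrounded rows are orthogonal to $x_j(\sigma)$, and the bound follows. Conversely, suppose that the bound holds and $j\in T$. The product of each unrounded row with $x_j(\sigma)$ is at most $2d\beta$ in absolute value, so $|f_j^Tx_j(\sigma)|\le2d^2\beta=\eta$. But (5) gives $f_j^Tx_j(\sigma)\le1+\eta-\gamma_T(p_j)<-\eta$. This proves the claim.

Thus $G$ determines $T$. Each entry of $G$ takes at most $8/\beta+1\le321d^2/\rho^2$ values. Since $1/\rho\le3E$ and $d\ge6$,

$$E\le M\le d^2\log_2(2889\,d^2E^2)<17d^2\log_2d,$$

which contradicts the definition of $E$. ■

**Proof of Theorem 1(a):** Take $g$ from Proposition 1. Since $1+\alpha\le3$, a formulation with error at most $\eta^2/(12\kappa)$ would contradict Theorem 2(a). As $d\le3s$, we have $E=O(s^2\log s)$. Since $4/(n-1)\le4$, it follows that $\eta^2$ is at least an absolute constant times $(s^2\log s)^{-4/(n-1)}$. ■

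The lower bound also covers the following Euclidean measure of conditioning. Suppose that a formulation has $N$ variables, that its Hessians have norm at most $\Lambda$ on $X$, and that $Q$ has diameter $D$. Adding $(D,z-\bar z)\in\mathcal L$ removes no point of $Q$, costs $O(N)$ inequalities, and makes the curvature at most $16\Lambda D^2$.

We now turn to constructions, starting with the ε-approximation.

**Proposition 2.** Let $g\in\mathcal G(n,L)$ and $0<\varepsilon<1$. Constraint (2), with $(\lambda,v)\in\mathcal L$ and $\lambda\le1$, is an equivalent smooth formulation of $H(C_g)$. It has size $O(n)$, error at most $\varepsilon$ and curvature at most $72L/\varepsilon$.

**Proof:** Put $u=(1-\varepsilon)\lambda+\varepsilon$. The left side of (2) is $ug(v/u)+\varepsilon(1-\lambda)$, which is convex and equals $-1$ at $(1,0)$. If $v=\lambda y$ with $y\in C_g$, then

$$ug(v/u)\le\lambda g(y)+(u-\lambda)g(0)\le-\varepsilon(1-\lambda),$$

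so $H(C_g)$ is feasible. Conversely, (2) implies $\gamma(v)\le u=\lambda+\varepsilon(1-\lambda)$, and the linear constraints imply $|v|\le2\lambda$. This gives the error bound and equivalence.

The second derivative along a difference $(\Delta\lambda,\Delta v)$ of two points of $X$ is at most

$$\frac{2L}{u}\left|\Delta v-\frac vu\,\Delta u\right|^2\le\frac{2L}{\varepsilon}(4+2)^2.\qquad■$$

If coordinate bounds are used in place of $\mathcal L$, the same computation loses a factor of order $n$.

Two formulations whose points $\bar z$ both project to $(1,0)$ can be imposed together. The sizes add, the curvature is at most the larger curvature, and the error is at most the smaller error. In particular, adding the formulation of Proposition 2 with $\varepsilon=1/2$ makes any such formulation of $H(C_g)$ equivalent. This costs size $O(n)$ and curvature $144L$.

The next lemma is the tool behind both remaining constructions. It states that the cost of smoothing is the square of the range of the nonlinear terms.

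**Lemma 2.** Let $X_0$ be a cone in variables $z=(\lambda,v,w)$, described by $m$ homogeneous linear inequalities, on which $\lambda\ge0$. For $i=1,\dots,k$, let

$$F_i(z)=\psi_i(z)+\sup_{\xi\in\Xi_i}\xi^TW_iz.$$

Here $\psi_i$ and $W_i$ are linear, $|W_iz|\le\lambda$ on $X_0$, and $\Xi_i$ is a nonempty set of vectors of norm at most $\zeta$, with $\zeta>0$. Suppose that:

(i) for each $y\in\partial C$, some $z\in X_0$ with $(\lambda,v)=(1,y)$ has $F_i(z)\le0$ for all $i$;

(ii) $\gamma(v)\le\lambda+\max\{0,F_1(z),\dots,F_k(z)\}$ on $X_0$.

Then, for every $\kappa>0$, the set $H(C)$ has a smooth formulation with size $m+k+2$, curvature at most $\kappa$ and error at most $2\zeta^2/\kappa$. Its point $\bar z$ projects to $(1,0)$.

**Proof:** Put $\delta=2\zeta^2/\kappa$. Following [18], define

$$f_i(x)=\max\{\xi^Tx-\delta|\xi|^2/\zeta^2:\ \xi\in\operatorname{cl}\operatorname{conv}\Xi_i\}.$$

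This function is convex, and its gradient is Lipschitz with constant $\zeta^2/(2\delta)=\kappa/4$. Moreover, $F_i(z)-\delta\le\psi_i(z)+f_i(W_iz)\le F_i(z)$.

Introduce a variable $t$, let $\lambda'=\lambda+t$ take the role of $\lambda$, and impose

$$z\in X_0,\qquad t\ge0,\qquad\lambda'\le1,\qquad\psi_i(z)+f_i(W_iz)-t\le0\quad\forall i.$$

At $z=0$, $t=1$, every nonlinear constraint has value at most $-1$. By (i), the projection onto $(\lambda',v)$ contains $(1,y)$ for all $y\in\partial C$. It also contains $(0,0)$, and hence all of $H(C)$.

At a feasible point $F_i(z)\le t+\delta$, so (ii) gives $\gamma(v)\le\lambda'+\delta$. Finally, $W_iz$ stays in the unit ball, so the curvature is at most $(\kappa/4)\cdot2^2$. ■

To apply Lemma 2 to a linear formulation, we truncate its slacks at several scales. A large slack certifies feasibility by itself, so only small slacks need to enter the nonlinear constraint.

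**Proof of Theorem 2(b):** Take $\mu$ and $\sigma$ from Lemma 1. Put $R=((2+\alpha)/\eta)^{1/K}$ and $\theta_k=(2+\alpha)R^{-k}$, so that $\theta_K=\eta$. Let $X_0$ have variables $\lambda$, $v$, $\sigma_i$ and $w_{ik}$, for $1\le i\le m+1$ and $1\le k\le K$, with constraints

$$(1+\eta)\lambda-u^Tv=\mu(u)^T\sigma\quad\forall u\in C^\circ,\qquad0\le w_{ik}\le\theta_k\sigma_i,\qquad w_{ik}\le\eta\lambda.$$

The equations define a linear subspace, and there are $3(m+1)K$ inequalities.

For $u\in C^\circ$, let $k(i,u)$ be the least $k\in\{1,\dots,K\}$ with $\mu_i(u)\ge\theta_k$, or $K$ if there is none. Put $a_i(u)=\mu_i(u)/\theta_{k(i,u)}$. Then $a_i(u)\le R$, and $a_i(u)\ge1$ whenever $k(i,u)<K$. Define

$$F(z)=\eta\lambda+\sup_{u\in C^\circ}\Big(-\sum_ia_i(u)\,w_{i,k(i,u)}\Big).$$

On $X_0$ we have $\sum_ia_i(u)w_{i,k(i,u)}\le\mu(u)^T\sigma$. Hence $u^Tv\le\lambda+F(z)$ for all $u\in C^\circ$, which is (ii).

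For (i), take $\lambda=1$, $v=y$, $\sigma=\sigma(y)$ and $w_{ik}=\min\{\theta_k\sigma_i,\eta\}$, and fix $u$. If $\theta_{k(i,u)}\sigma_i>\eta$ for some $i$, then $k(i,u)<K$, and that term of the sum is at least $\eta$. Otherwise the sum equals $1+\eta-u^Ty\ge\eta$. Thus $F(z)\le0$.

Finally, $|w|\le\eta\lambda\sqrt{(m+1)K}$ on $X_0$, and the coefficient vectors have norm at most $R\sqrt{m+1}$. Lemma 2 applies with $\zeta=(m+1)\sqrt K\,R\eta$. ■

The factor $(m+1)^2$ is too large a loss for Theorem 1(b), so we need a construction that uses the geometry of $C=C_g$. Fix $g\in\mathcal G(n,L)$. For $p\in\partial C$, write

$$\ell_p(\lambda,v)=\nabla g(p)^T(\lambda p-v),\qquad\ell_p(y)=\ell_p(1,y).$$

For $p,q\in\partial C$ and all $(\lambda,v)$, Taylor's theorem and direct expansion give

$$|p-q|^2\le\ell_p(q)\le L|p-q|^2,\qquad|\nabla g(p)-\nabla g(q)|\le2L|p-q|,\tag{6}$$

$$\ell_p(\lambda,v)=\ell_q(\lambda,v)+\lambda\ell_p(q)-(\nabla g(p)-\nabla g(q))^T(v-\lambda q).\tag{7}$$

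By convexity, $\nabla g(p)^Tp\ge g(p)-g(0)=1$. Taking $p=v/\gamma(v)$ when $v\ne0$ shows that, for $\lambda,\delta\ge0$,

$$\ell_p(\lambda,v)\ge-\delta\ \ \forall p\in\partial C\quad\Longrightarrow\quad\gamma(v)\le\lambda+\delta.\tag{8}$$

Radial projection from $\partial C$ to the unit sphere is $\sqrt L$-Lipschitz, and its inverse is $(1+\sqrt L)$-Lipschitz. From (S2) we obtain:

- **(S3)** For $r\le R$, an $r$-separated subset of $\partial C$ within distance $R$ of a point of $\partial C$ has at most $(10LR/r)^{n-1}$ points.

For $0<\rho\le1$, let $\mathcal N$ be a maximal $\rho$-separated subset of $\partial C$. It has at most $(20L/\rho)^{n-1}$ points, and every point of $\partial C$ is within distance $\rho$ of it.

The construction works at the two scales $\rho$ and $r=\rho^2$. Variables are disaggregated at the coarse scale. Each nonlinear constraint then serves many distant caps of the fine scale at once.

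**Proposition 3.** Let $n\ge2$, $g\in\mathcal G(n,L)$, $0<\rho\le1$ and $\kappa>0$. Then $H(C_g)$ has a smooth formulation with size $O(n)\,(2000L^4/\rho)^{n-1}$, curvature at most $\kappa$ and error at most $3200L^6\rho^8/\kappa$. Its point $\bar z$ projects to $(1,0)$.

**Proof:** We construct the data of Lemma 2 and then check its hypotheses.

*Coarse cells.* For $c\in\mathcal N$, let

$$K_c=\{(\lambda,v):(\rho\lambda,\ v-\lambda c)\in\mathcal L,\ \ \ell_c(\lambda,v)\ge0\}.$$

This cone contains $(1,y)$ for every $y\in\partial C$ with $|y-c|\le\rho$. Its nonzero elements are positive multiples of points $(1,y)$ with $|y-c|\le2\rho$. For such a point and any $p\in\partial C$, (6) and (7) give

$$|p-c|^2-4L\rho|p-c|\ \le\ \ell_p(y)-\ell_c(y)\ \le\ L|p-c|^2+4L\rho|p-c|.\tag{9}$$

We introduce variables $(\lambda_c,v_c)\in K_c$ with $(\lambda,v)=\sum_c(\lambda_c,v_c)$.

*Classes and fine points.* By (S3) and greedy coloring, $\mathcal N$ splits into at most $(200L^3)^{n-1}$ classes, each of which is $20L^2\rho$-separated. For $e\in\mathcal N$, define the zone

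$$Z_e=\{c\in\mathcal N:|c-e|\le5L\rho\}.$$

The zones of the points of one class are disjoint.

For each $e$, choose a maximal $r$-separated subset of $\{p\in\partial C:|p-e|\le\rho\}$. List it as $p_{e1},\dots,p_{eM}$, with repetitions if needed. By (S3), we can take the same $M\le(10L/\rho)^{n-1}$ for all $e$.

*One function for each class and index.* Fix a class $\mathcal A$ and an index $k\le M$. Introduce variables $a,b\in\mathbb R^n$ and $\tau\in\mathbb R$, with

$$a+b=\sum_{e\in\mathcal A}\sum_{c\in Z_e}(v_c-\lambda_cp_{ek}),\qquad(4Lr\lambda,\ a)\in\mathcal L,\qquad(\tau,b)\in\mathcal L.\tag{10}$$

Write $\omega_e=\sum_{c\in Z_e}\lambda_c$. A *test pair* is a pair $(e,p)$ with $e\in\mathcal A$, $p\in\partial C$, $|p-e|\le\rho$ and $|p-p_{ek}|\le r$. For a test pair, put

$$\theta=\nabla g(p)-\nabla g(p_{ek}),\qquad\beta_e=\ell_p(p_{ek}),\qquad\beta_{e'}=L^2r^2\quad(e'\in\mathcal A\setminus\{e\}).$$

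By (6), $|\theta|\le2Lr$ and $0\le\beta_e\le Lr^2$. Define

$$G_{e,p}=\sum_{e'\in\mathcal A}\sum_{c\in Z_{e'}}\ell_{p_{e'k}}(\lambda_c,v_c)-4Lr\tau+\Big[\sum_{e'\in\mathcal A}\beta_{e'}\omega_{e'}-\theta^Ta\Big].$$

Let $F_{\mathcal A,k}$ be the supremum of $-G_{e,p}$ over all test pairs. The cone $X_0$ consists of the coarse variables together with a separate copy of (10) for each $(\mathcal A,k)$.

*Range of the nonlinear terms.* Only the bracket in $G_{e,p}$ depends on the test pair. It is the inner product of

$$\Big(a/r,\ \ \sum_{e'}\omega_{e'},\ \ (\omega_{e'})_{e'\in\mathcal A}\Big)\qquad\text{and}\qquad\big(-r\theta,\ \ L^2r^2,\ \ (\beta_e-L^2r^2)\mathbf 1_e\big),$$

where $\mathbf 1_e$ is a coordinate vector. The first vector has norm at most $10L\lambda$ on $X_0$, and the second has norm at most $4L^2r^2$. We may therefore take $\zeta=40L^3r^2=40L^3\rho^4$.

*Hypothesis (i).* Let $y\in\partial C$, and choose $c\in\mathcal N$ with $|y-c|\le\rho$. Set $(\lambda_c,v_c)=(1,y)$, and set the other coarse variables to zero. Fix $(\mathcal A,k)$. If $c$ lies in no zone of $\mathcal A$, take $a=b=0$ and $\tau=0$; then every $G_{e,p}$ is zero.

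Otherwise, let $c\in Z_{e'}$ with $e'\in\mathcal A$, and put $q=p_{e'k}$ and $x=y-q$. By (6), $\ell_q(y)\ge|x|^2$.

- If $|x|>4Lr$, take $a=0$, $b=x$ and $\tau=|x|$. Then $G_{e,p}\ge|x|^2-4Lr|x|\ge0$.
- If $|x|\le4Lr$, take $a=x$, $b=0$ and $\tau=0$. For $e=e'$, identity (7) gives $G_{e,p}=\ell_p(y)\ge0$. For $e\ne e'$, we have $G_{e,p}\ge|x|^2+L^2r^2-2Lr|x|\ge0$.

In all cases $F_{\mathcal A,k}\le0$.

*Hypothesis (ii).* Every $p\in\partial C$ belongs to a test pair $(e,p)$ for some $(\mathcal A,k)$. By (8), it suffices to show that $\ell_p(\lambda,v)\ge G_{e,p}$ on $X_0$. Since $\theta^Tb\le2Lr\cdot2\tau$, equation (10) gives

$$G_{e,p}\le\sum_{e'\in\mathcal A}\sum_{c\in Z_{e'}}\Big(\ell_{p_{e'k}}(\lambda_c,v_c)+\beta_{e'}\lambda_c-\theta^T(v_c-\lambda_cp_{e'k})\Big).$$

We compare this sum with $\ell_p(\lambda,v)=\sum_c\ell_p(\lambda_c,v_c)$ one cell at a time. By homogeneity, we may assume that $(\lambda_c,v_c)=(1,y)\in K_c$.

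- If $c\in Z_e$, the summand equals $\ell_p(y)$ by (7).
- If $c$ lies in no zone of $\mathcal A$, there is no summand. Here $|p-c|\ge4L\rho$, so (9) gives $\ell_p(y)\ge\ell_c(y)\ge0$.
- Suppose that $c\in Z_{e'}$ with $e'\ne e$, and put $q=p_{e'k}$. Then $|q-c|\le6L\rho$ and $|y-q|\le8L\rho$. By the upper bound in (9), the summand is at most
$$\ell_c(y)+60L^3\rho^2+L^2r^2+16L^2r\rho\ \le\ \ell_c(y)+77L^3\rho^2.$$
On the other hand, $|p-c|\ge14L^2\rho$. The lower bound in (9) gives $\ell_p(y)\ge\ell_c(y)+140L^4\rho^2$, which is larger.

This proves (ii).

*Size.* Each coarse cell and each pair $(\mathcal A,k)$ contributes $O(n)$ constraints. There are at most $(20L/\rho)^{n-1}$ cells and $(2000L^4/\rho)^{n-1}$ pairs. Lemma 2 completes the proof. ■

**Proof of Theorem 1(b):** Combine Proposition 3 with Proposition 2 for $\varepsilon=1/2$. For $\kappa\ge144L$, the result is an equivalent formulation with curvature at most $\kappa$. Since $n\le2^{n-1}$, its size is at most $(A/\rho)^{n-1}$ for some $A=O(L^4)$.

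If $s\ge A^{n-1}$, take $\rho=As^{-1/(n-1)}\le1$. The error is then at most $3200L^6A^8s^{-8/(n-1)}/\kappa$.

If $s<A^{n-1}$, use Proposition 2 alone with $\varepsilon=72L/\kappa$. Its size is at most $c_1n$ for a suitable $c_1$, and its error is at most $72L/\kappa\le72LA^8s^{-8/(n-1)}/\kappa$. ■

## 4. Illustrative Results

The functions in Proposition 3 are defined by maximization. We first show that half of the optimal exponent is available in closed form, using only $g$ and its gradients at the points of $\mathcal N$. Besides $0\le\lambda\le1$, impose for each $c\in\mathcal N$ the constraints

$$v-\lambda c=a_c+b_c,\qquad(4L\rho\lambda,\ a_c)\in\mathcal L,\qquad(\tau_c,b_c)\in\mathcal L,\tag{11}$$

$$2\left[(\lambda+\varepsilon)\,g\!\left(c+\frac{a_c}{\lambda+\varepsilon}\right)-\nabla g(c)^Ta_c+4L\rho\tau_c-\ell_c(\lambda,v)\right]\le0.\tag{12}$$

**Proposition 4.** Let $n\ge2$, $g\in\mathcal G(n,L)$, $0<\rho\le1/(8L)$ and $\varepsilon>0$. Then (11)–(12) is a smooth formulation of $H(C_g)$ with size $O(n)(20L/\rho)^{n-1}$, error at most $L\varepsilon\rho^2$ and curvature at most $2304L^3\rho^2/\varepsilon$.

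**Proof:** The origin is feasible. Let $y\in\partial C$ and $x=y-c$.

- If $|x|\le4L\rho$, take $a_c=x$, $b_c=0$ and $\tau_c=0$. Then (12) holds at $(1,y)$, because $c+x/(1+\varepsilon)\in C$ and $\ell_c(y)=-\nabla g(c)^Tx$.
- Otherwise, take $a_c=0$, $b_c=x$ and $\tau_c=|x|$. Then (12) holds by (6).

By convexity, all of $H(C)$ is feasible. At $(1,0)$, the choice $a_c=0$, $b_c=-c$, $\tau_c=1$ makes the left side of (12) at most $2(4L\rho-1)\le-1$.

For $p\in\partial C$, choose $c$ with $|p-c|\le\rho$, and put $\theta=\nabla g(p)-\nabla g(c)$. Replacing $g$ in (12) by its tangent plane at $p$ gives

$$\theta^Ta_c-(\lambda+\varepsilon)\ell_p(c)+4L\rho\tau_c\le\ell_c(\lambda,v).$$

Since $\theta^Tb_c\le4L\rho\tau_c$, identity (7) yields $\ell_p(\lambda,v)\ge-\varepsilon\ell_p(c)\ge-L\varepsilon\rho^2$. The error bound follows from (8).

Finally, $|a_c|\le8L\rho\lambda$. As in Proposition 2, the curvature is at most $(4L/\varepsilon)(16L\rho+8L\rho)^2$. ■

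For a constraint in two variables, $O(1/\rho)$ copies of (11)–(12) thus bring the product of curvature and error down to order $\rho^4$. Equivalence is restored by adding Proposition 2 with $\varepsilon=1/2$.

We next apply Theorem 2 to three kinds of constraints.

**Proposition 5.** Let $C$ be compact and convex with $0$ in its interior, and let $\kappa\ge1$.

(a) If $C$ is not a polytope, then for each $s$ there is $\chi>0$, independent of $\kappa$, such that every smooth formulation of $H(C)$ with size at most $s$ and curvature at most $\kappa$ has error greater than $\chi/\kappa$.

(b) Let $C$ be the Euclidean unit ball in $\mathbb R^n$, with $n\ge2$. For $\kappa\ge144$ and $0<\chi\le1/32$, the least size of an equivalent smooth formulation with curvature at most $\kappa$ and error at most $\chi/\kappa$ lies between
$$\frac{n-1}{4}\log_2\frac1{32\chi}\qquad\text{and}\qquad O\big(n\log(n/\chi)\big).$$

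(c) Let $C=\{Y-I/q: Y\succeq0,\ \operatorname{tr}Y=1\}$, in the space of traceless symmetric $q\times q$ matrices. Every smooth formulation of $H(C)$ with curvature at most $\kappa$ and error at most $1/(4q\kappa)$ has size $\exp(\Omega(\sqrt q))$.

**Proof:** A polyhedron with $s$ inequalities has at most $2^s$ nonempty faces. Hence a linear formulation of size $s$ has at most $2^s$ vertices.

(a) Otherwise, Theorem 2(a) would make $C$ a Hausdorff limit of polytopes with at most $2^s$ vertices, and hence a polytope.

(b) Theorem 2(a) gives a linear formulation of accuracy $\eta=\sqrt{8\chi}$. For each unit vector $u$, some vertex $x$ has $u^Tx\ge1$ and $|x|\le1+\eta$. Thus $u$ is within distance $\sqrt{2\eta}$ of $x/|x|$. By (S1), $2^s(2\eta)^{(n-1)/2}\ge1$, which is the lower bound.

For the upper bound, apply Theorem 2(b) with $K=4$ and $m=O(n\log(2/\eta))$ from [3]. The error is $O(n^2\eta)/\kappa$. Choose $\eta$ to be a small constant times $\chi/n^2$, and add Proposition 2 with $\varepsilon=1/2$.

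(c) Here $\alpha=q-1$, so Theorem 2(a) gives a linear formulation $P$ of accuracy $1$. Fawzi [9] proved that a polytope between $\frac12C$ and $C$ is the image only of polyhedra with $\exp(\Omega(\sqrt q))$ inequalities. Apply this to $\frac12P$. ■

Part (a) covers the exponential constraints in the synthesis problems of [11], once bounds are added and the origin is moved to an interior point. At any fixed size, curvature must grow like the reciprocal of the error. Part (b) shows that Euclidean-distance constraints, such as those in the layout problems of [11], behave much better than the worst case: the trade-off improves exponentially with the size. Part (c) gives an explicit set for which improving the product below $1/(4q)$ takes superpolynomial size.

## 5. Conclusion

We have shown that the conflict between tightness and curvature in the ε-approximation belongs to the convex hull itself. For well-conditioned strongly convex constraints, the best worst-case product of curvature and error with $s$ constraints is of order $s^{-8/(n-1)}$, up to a logarithmic factor. For an individual convex body, the product is tied to the square of the accuracy of linear formulations.

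Several limitations remain. The two bounds in Theorem 1 differ by $(\log s)^{4/(n-1)}$, and the constants are far from sharp. The hard functions come from a counting argument and depend on $s$. Theorem 1(b) uses strong convexity, and we do not know whether its exponent can be attained in closed form. We also do not know whether the factor $(m+1)^2$ in Theorem 2(b) is necessary. All lower bounds concern a single convex formulation that must be tight in every direction, so they do not restrict conic solvers or methods that adapt to the objective. We have made no computational tests, and an evaluation of (11)–(12) within branch-and-bound is a natural next step.
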